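\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\tF}{\tilde F}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\aff}{aff}

\title{How Many Mixed Membership Communities\\ Can a Social Tagging Network Distinguish?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for learning mixed membership folksonomies assume far fewer communities than users. We ask how many communities $n$ users and $n$ tags can distinguish at all, given unlimited resources and no parametric model for memberships. The answer is governed by the number $s$ of communities to which one resource may belong. For generic connectivity and membership laws that spread over all $s$-sets of communities, its logarithm has order $n\log(1+n/s)+\log n$ for every $s\le n^2$. We find the leading constant on both sides of $s\approx n$. With unrestricted overlap, the answer drops to $(n-1)^2$, up to one community. Pure resources do not raise these limits.
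\end{abstract}

\section{Introduction}

A folksonomy records which users attach which tags to which resources. Anandkumar and Sedghi~\cite{AS} proposed the \emph{mixed membership stochastic folksonomy} (MMSF) as a model for such data. Each community has a rank-one user-by-tag matrix of tagging probabilities, and each resource mixes these matrices according to its memberships. The model allows a general distribution of memberships. In place of a Dirichlet assumption, their method finds pure resources by a rank test and decomposes the $3$-star counts centered at them. For constant connectivity probabilities, it learns about $n^{1/3}$ communities from $n$ nodes.

The three kinds of nodes play different roles in this method. Resources act as independent samples, and (user, tag) pairs act as measurements on each sample. Suppose that a fixed group of users, with a fixed vocabulary, annotates an ever growing collection. How many communities could one eventually recover?

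The question is not one of decomposing a known tensor. The tagging probabilities of a resource are never revealed, since each pair contributes a single bit. More resources only give better estimates of finitely many star counts, and these must be disentangled from an unknown membership law. In this paper, we determine when this can be done.

\subsection{Summary of Results}

Let there be $n$ users and $n$ tags, and let each resource belong to at most $s$ of the $k$ communities. We call $s$ the \emph{overlap}. Under the assumptions of Section~\ref{sec:assume}, identifiability is lost at
\[
\log k\asymp n\log(1+n/s)+\log n,\qquad 1\le s\le n^2 .
\]
In three regimes we locate the threshold more precisely.
\begin{center}
\begin{tabular}{ll}
\hline
Overlap & Number of identifiable communities\\
\hline
$s\ll n$ & $(n/s)^{(2+o(1))n}$\\
$n\ll s\ll n^2/\log n$ & $2^{(1+o(1))n^2/s}$\\
unrestricted & $(n-1)^2$ or $(n-1)^2+1$\\
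\hline
\end{tabular}
\end{center}
With bounded overlap, the number is thus superexponential in $n$, even though the membership law is nonparametric. In the second regime, identifiability persists until $k^s$ is about $2^{n^2}$, the number of ways to tag one resource. With unrestricted overlap, $3$-star counts already reach the limit, up to one community.

The negative results hold even if $99\%$ of the resources are pure and the share of each pure type is known. The two indistinguishable models that we construct have exactly the same shares.

The main step is to construct a combination of star counts that responds to one prescribed set of $s$ communities and to no other. Its expectation vanishes on every other $s$-set, whatever the membership weights. A dimension count gives a combination that vanishes on all sets far from a given one. We iterate this count until a single set survives, and then use symmetry.

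Our results concern identifiability and consistency. We do not claim polynomial running time or sample complexity.

\subsection{Related Work}

The guarantees in~\cite{AS}, and the later ones for tensor mixed membership blockmodels~\cite{AZ}, are efficient and hold for finite samples. They use pure nodes and fewer communities than nodes. If the tensor of tagging probabilities is given exactly, its generic CP decomposition is unique for $k\le(n-1)^2$ when resources are plentiful; see~\cite{BCO}. Our third regime shows that the same number governs binary observations, with or without pure resources.

Without the rank-one structure, our model is the grade of membership model with binary items. Gu et al.~\cite{GEXD} prove identifiability for a Dirichlet variant with grouped items. Chen and Gu~\cite{CG} prove identifiability from the matrix of expected responses, and note that identifiability from the law of the responses is unresolved. Kovtun et al.~\cite{KAMT} recover the subspace that supports the mixing law from its moments. Lemma~\ref{lem:few} uses their idea, which stops giving information once that subspace fills the space. Overcomplete topic models with persistent topics admit polynomially many topics~\cite{AHJK}.

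Exponentially many components are known to be identifiable for \emph{pure} mixtures, through Kruskal's theorem~\cite{AMR}. For $s=1$ our model is a secant variety of a toric variety, to which the finer methods of~\cite{LMR,MM} apply, and we claim nothing new there. For $s\ge2$, the mixing law may be continuous, and it lives on $\binom ks$ simplices that share only $k$ vertices. Results on generic finite mixtures do not cover this case. We know of no earlier result that identifies superpolynomially many communities there, or that determines the dependence on $s$.

Some of our steps have known counterparts. The passage from a union of subspaces to its generating vectors follows uniqueness proofs for dictionary learning~\cite{AEB,HS}, where the mixtures are observed exactly. The count in Lemma~\ref{lem:round} is a rank argument of the kind used for weak saturation~\cite{Kalai}. Propagating a dependence by exchanging generic points is also the mechanism of~\cite{BC}. The dimension formula in Lemma~\ref{lem:restrict} is a special case of~\cite{PSS}.

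\section{Mixed Membership Model with Bounded Overlap}

\paragraph{Setup: }
Let $U,T,R$ be the sets of users, tags and resources, with $|U|=|T|=n$, and put $E=U\times T$. In the MMSF, the user and tag memberships $\Pi_U,\Pi_T$ and the connectivity matrices $P,\tilde P$ enter only through $F=\Pi_U^\top P$ and $\tF=\Pi_T^\top\tilde P$. The \emph{profile} of community $j$ is the rank-one matrix
\[
h_j=F_j\otimes\tF_j\in[0,1]^E ,
\]
where $F_j,\tF_j$ are the $j$th columns. The profiles form the columns of the Khatri--Rao product $H=F\odot\tF$.

Each resource $r$ independently draws $\pi_r$ from a law $f$ on the probability simplex in $\R^k$. Given $\pi_r$, its hyperedge indicators $\hat G(e,r)$, $e\in E$, are independent Bernoulli variables with mean vector $H\pi_r$~\cite[Proposition 1]{AS}.

We hold the users and tags fixed, and treat $F,\tF\in[0,1]^{n\times k}$ and $f$ as free parameters. For $k\ge n$ every pair $F,\tF$ arises in the MMSF, for instance from pure users and tags in distinct communities.

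\paragraph{Overlap: }
Let $\Delta_s$ be the set of probability vectors with at most $s$ nonzero entries. The model has \emph{overlap} $s$ if $f$ is supported in $\Delta_s$. A \emph{face} is a set $\sigma\subseteq[k]$ of size $\min(s,k)$, so that $\Delta_s$ is a union of simplices, one for each face.

\begin{definition}
$H$ is \emph{identifiable} under $f$ if every model $(H',f')$ with $k$ communities, overlap $s$ and the same law of $\hat G(\cdot,r)$ has $H'=H$ up to the order of the columns.
\end{definition}

The competing model $(H',f')$ need not satisfy the assumptions made below.

\section{Proposed Method}

\paragraph{Notation: }
For $x\in\R^E$ and $S\subseteq E$, let $x^S=\prod_{e\in S}x_e$. For $D\subseteq E$, put $\phi_D(x)=(x^S)_{S\subseteq D}$, and let $\phi=\phi_E$. A polynomial is \emph{multilinear on $D$} if it is a linear combination of the $x^S$ with $S\subseteq D$. We write $\binom d{\le\kappa}=\sum_{i\le\kappa}\binom di$. Logarithms are natural unless a base is shown.

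\paragraph{Star counts: }
The fraction $\hat\mu_S$ of resources joined to every pair in $S$ is an $|S|$-star count. The vector of these counts has expectation
\[
\mu(H,f)=\int\phi(H\pi)\,df(\pi).
\]
By inclusion--exclusion, knowing $\mu(H,f)$ is equivalent to knowing the law of $\hat G(\cdot,r)$.

\paragraph{Matching the counts: }
We return a model $(\hat H,\hat f)$ with $k$ communities and overlap $s$ that minimizes $\|\hat\mu-\mu(\hat H,\hat f)\|$. With the weak topology on $f$, the parameter space is compact and $\mu$ is continuous. As $|R|\to\infty$, almost surely every limit point of the estimates has the true star moments. Hence $\hat H$ is consistent, up to column order, whenever $H$ is identifiable.

\section{Analysis of Identifiability}

\subsection{Assumptions}\label{sec:assume}

\paragraph{Requirement on the profiles: }
Throughout, the entries of $F,\tF$ lie in $(0,1)$, and $(F,\tF)$ avoids a Lebesgue-null set that depends only on $n$ and $k$.

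\paragraph{Requirement on the memberships: }
We call a law $f$ on $\Delta_s$ \emph{spread} if its support contains a nonempty relatively open subset of the simplex of each face. For example, one may choose $s$ communities at random and give them weights with any density. Mixing in a fraction $\rho<1$ of pure resources keeps the law spread. So the assumption allows correlated memberships, and it allows a gap between pure and mixed resources as in~\cite{AS}.

Let $W(H)=\spn\{\phi(H\pi):\pi\in\Delta_s\}$. By Lemma~\ref{lem:reweight}, the vectors $\mu(H,f)$ with $f$ spread form an open subset of the affine space $\{\mu\in W(H):\mu_\emptyset=1\}$. A statement holds for \emph{almost every} spread $f$ if the moment vectors of the exceptions form a null set in this space.

\subsection{Guarantees}

\begin{theorem}[Threshold for every overlap]\label{thm:all}
There are absolute constants $c,C>0$ such that the following holds for all large $n$ and all $1\le s\le n^2$. Put $\Lambda=n\log(1+n/s)+\log n$.
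\begin{enumerate}
\item[(a)] If $\log k\le c\Lambda$, then $H$ is identifiable under every spread $f$.
\item[(b)] If $\log k\ge C\Lambda$ and $f$ is spread, then for every profile matrix $H'$ sufficiently close to $H$ there is a spread $f'$ with $\mu(H',f')=\mu(H,f)$.
\end{enumerate}
\end{theorem}

\paragraph{Remark: }
In (b), the data place no local constraint on any of the profiles.

\begin{theorem}[Leading constants]\label{thm:sharp}
Fix $\epsilon>0$, let $n\to\infty$, and put
\[
\Lambda^*=\begin{cases}
2n\log(n/s)&\text{if } s=o(n),\\
(n^2/s)\log2&\text{if } s/n\to\infty\text{ and } s=o(n^2/\log n).
\end{cases}
\]
For large $n$, the conclusion of Theorem~\ref{thm:all}(b) holds whenever $\log k\ge(1+\epsilon)\Lambda^*$. If $\log k\le(1-\epsilon)\Lambda^*$, then $H$ is identifiable under every spread $f$ in the first regime, and under almost every spread $f$ in the second.
\end{theorem}

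\begin{theorem}[Unrestricted overlap]\label{thm:free}
Let $n\ge4$ and $s\ge k$. If $k\le(n-1)^2$, then $H$ is identifiable under almost every spread $f$, and stars with at most three leaves suffice. If $k\ge(n-1)^2+2$, then $H$ is identifiable under no spread $f$.
\end{theorem}

\paragraph{Remark: }
In all the negative statements with $s\ge2$, the competing law $f'$ can be chosen with the same mass as $f$ at every vertex of the simplex.

The theorems are proved in Appendix~\ref{app:thms}.

\section{Overview of Proof}

We call a tuple of profiles \emph{generic} if the entries of their factors are algebraically independent over $\mathbb Q$. Almost every $H$ is generic, and we assume this from now on. We use the following two facts repeatedly.
\begin{enumerate}
\item[(G1)] A matrix whose entries are polynomials over $\mathbb Q$ in the factors has the same rank at all generic tuples. Its rank at any other real tuple is no larger.
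\item[(G2)] The evaluation matrix of $m$ distinct monomials in the factors of a profile, at $\kappa$ generic profiles, has rank $\min(m,\kappa)$. In particular, every square submatrix of $H$ is nonsingular.
\end{enumerate}
The second fact follows from the first, since distinct monomials are linearly independent functions.

For $\sigma\subseteq[k]$, let $V_\sigma$ be the linear span and $L_\sigma$ the affine hull of $\{h_j:j\in\sigma\}$. The space $\spn\phi_D(V_\sigma)$ is spanned by the coefficients of $\phi_D(\sum_{j\in\sigma}\pi_jh_j)$ as a polynomial in $\pi$. Thus (G1) applies to sums of such spaces, and likewise with $L_\sigma$ in place of $V_\sigma$.

\subsection{Star Moments on One Subspace}

\begin{lemma}[Restriction to a subspace]\label{lem:restrict}
Let $V\subseteq\R^E$ have dimension $\kappa\le|D|$, and suppose that any $\kappa$ coordinates in $D$ are linearly independent on $V$. Every polynomial on $V$ of degree at most $|D|-\kappa+1$ is the restriction of a polynomial multilinear on $D$. Moreover, $\dim\spn\phi_D(V)=\binom{|D|}{\le\kappa}$.
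\end{lemma}

By (G2), this applies to $V_\sigma$ whenever $|\sigma|\le|D|$.

\subsection{Isolating One Face}

Let $k>s$. A set $D\subseteq E$ is \emph{isolating} if for each face $\sigma$ there is a polynomial $\psi_\sigma$, multilinear on $D$, that vanishes on $L_\tau$ for all faces $\tau\ne\sigma$ and is not identically zero on $L_\sigma$. We build isolating sets from the following configuration.

\begin{definition}
Let $0<\eta\le1/2$ and $B=\lceil\eta n^2/(50\log n)\rceil$. An \emph{$(\eta,M)$-frame} is a family of disjoint subsets of $E$. It consists of $\lceil s/(1-\eta)\rceil$ \emph{cells} of a common size $w$, and $\lfloor\log_2s\rfloor+2$ \emph{pads} of size $B$, with two properties.
\begin{enumerate}
\item[(F1)] For each cell $E_l$, there are $M$ real matrices of rank at most one that vanish on the other cells and have linearly independent images under $\phi_{E_l}$.
\item[(F2)] The pads lie in a rectangle $U_0\times T_0$ that meets no cell.
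\end{enumerate}
\end{definition}

For the next two statements, fix a frame and assume
\begin{equation}\label{eq:cond}
B\ge4s,\qquad s<k\le M\,n^{-202/\eta^2}.
\end{equation}

\begin{lemma}[Removing distant faces]\label{lem:round}
Let $K,\beta\subseteq[k]$ be disjoint, with $|K|\le2s$ and $1\le t:=|\beta|\le s$. Let $D$ be the union of $t$ cells and one pad. There is a polynomial multilinear on $D$ that is not identically zero on $V_\beta$, and that vanishes on $V_{K\cup\gamma}$ for every $\gamma\subseteq[k]\setminus K$ with $|\gamma|\le t$ and $|\gamma\setminus\beta|\ge\eta t$.
\end{lemma}

The cells supply the dimension needed for the count. The pad makes the contribution of $K$ nearly equal on the two sides of that count, so the lemma holds even when $t$ is much smaller than $|K|$. This is what permits iteration.

\begin{proposition}[Isolation]\label{prop:isolate}
Under \eqref{eq:cond}, the union of the frame is isolating.
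\end{proposition}

See Appendix~\ref{app:isolate}.

\subsection{From Isolation to Identifiability}

Let $I_D(H)$ be the space of polynomials multilinear on $D$ that vanish on $L_\sigma$ for every face $\sigma$. We first show that this space determines the profiles, and then that the star moments determine this space.

\begin{lemma}[Equations determine profiles]\label{lem:rigid}
Let $k>s$, let $D$ be isolating, and let $Q\subseteq E\setminus D$ have size $4s$. If $I_{D\cup Q}(H')\subseteq I_{D\cup Q}(H)$, then $H'$ and $H$ agree on $Q$, up to column order.
\end{lemma}

\begin{proposition}[Conditions for identifiability]\label{prop:ident}
Let $k,D,Q$ be as in Lemma~\ref{lem:rigid}, and let $Q$ contain a $2\times2$ rectangle.
\begin{enumerate}
\item[(a)] Suppose that a second isolating set $D'$ is disjoint from $D\cup Q$, and $|D|+|D'|+|Q|\le n^2/3$. Then $H$ is identifiable under every spread $f$.
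\item[(b)] Suppose that $|D|+|Q|+s\le n^2$ and $2nk+1<2^{s-1}$. Then $H$ is identifiable under almost every spread $f$.
\end{enumerate}
\end{proposition}

For few communities, affine equations suffice.

\begin{lemma}[Three-star counts]\label{lem:few}
Let $n\ge4$ and let $s$ be arbitrary. The moments $\mu_S$ with $|S|\le3$ identify $H$ under every spread $f$ if $k\le n^2/2$, and under almost every spread $f$ if $k\le(n-1)^2$.
\end{lemma}

See Appendix~\ref{app:ident}.

\subsection{Loss of Identifiability}

A small change in the profiles can be offset by a change in $f$, as long as $W(H)$ does not move.

\begin{lemma}[Reweighting]\label{lem:reweight}
Let $f$ be spread. Suppose that $W(H')\subseteq W(H)$, and that $\mu'\in W(H)$ has $\mu'_\emptyset=1$. If $(H',\mu')$ is sufficiently close to $(H,\mu(H,f))$, then $\mu'=\mu(H',f')$ for some spread $f'$. If $s,k\ge2$, we can keep the masses at the vertices unchanged.
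\end{lemma}

\begin{lemma}[Saturation]\label{lem:saturate}
We have $W(H')\subseteq W(H)$ for every $H'$ in each of the following cases:
\begin{enumerate}
\item[(a)] $k\ge\binom{\ell+n}{n}^2$, where $\ell=\lceil n^2/s\rceil$;
\item[(b)] $n\le s\le n^2$ and $k\ge s2^w$, where $w=\lceil n/\lfloor s/n\rfloor\rceil$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:loss}.

\section{Conclusion}

We have determined, for every overlap, the order of the logarithm of the number of communities that a fixed set of users and tags can distinguish. Under spread membership laws, a bound on overlap raises this number from quadratic to superexponential, while pure resources leave the limit unchanged. The leading constant for $s\asymp n$ and for $s\gtrsim n^2/\log n$ remains open. It would also be useful to know how many resources are needed below the threshold, and how much of the range admits efficient algorithms.

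\appendix

\section{Isolation: Proofs of Lemmas~\ref{lem:restrict}, \ref{lem:round} and Proposition~\ref{prop:isolate}}\label{app:isolate}

\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
Put $d=|D|$. If $|S|\le d-\kappa$, any linear form on $V$ is a combination of $\kappa$ coordinates in $D\setminus S$. Its product with $x^S$ is therefore multilinear. The first claim follows by induction on the degree.

The dimension of $\spn\phi_D(V)$ is that of the span of the functions $x^S|_V$, which is graded by degree. By the first claim, the degrees up to $d-\kappa$ contribute $\binom d\kappa$ in total. Now let $i<\kappa$. For each $J\subseteq D$ of size $i$, there is a point of $V$ whose zero coordinates in $D$ are exactly $J$. Among the monomials of degree $d-i$, only $x^{D\setminus J}$ is nonzero there. Hence degree $d-i$ contributes $\binom di$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
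Put $\kappa=|K|$, and write $W_\gamma=\spn\phi_D(V_{K\cup\gamma})$. By adding elements of $\beta$ to $\gamma$, it suffices to treat sets $\gamma$ of size exactly $t$. We show that the inclusion
\begin{equation}\label{eq:dep}
W_\beta\subseteq\sum_{|\gamma|=t,\ |\gamma\setminus\beta|\ge\eta t}W_\gamma
\end{equation}
is false.

Suppose that it holds. It is an equality of two ranks, so by (G1) it holds for every generic $k$-tuple. Keep the profiles outside $\beta$. For each index in $\beta$, take $M$ candidate profiles, with all profiles jointly generic. Each of the $M^t$ selections of candidates satisfies \eqref{eq:dep}. Let $\mathcal W$ be the sum of the $M^t$ left-hand sides.

\emph{Upper bound.} A space on the right with $|\gamma\setminus\beta|=i$ involves $i$ of the kept profiles outside $K$ and only $t-i$ candidates. Over all selections, the number of distinct such spaces is at most
\[
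\sum_{i\ge\eta t}\binom tiM^{t-i}k^i\le2^tM^t(k/M)^{\eta t}.
\]
Since $\kappa+t\le3s\le|D|$, Lemma~\ref{lem:restrict} shows that each has dimension
\[
\binom{B+tw}{\le\kappa+t}\le(n^2+1)^t\binom{B+tw}{\le\kappa}
\le(n^2+1)^t\exp\Big(\frac{\kappa tw}{B-\kappa}\Big)\binom B{\le\kappa}.
\]
The last step uses $\binom{B+tw}{i}/\binom Bi=\prod_{j<i}\big(1+\frac{tw}{B-j}\big)$. The frame has at least $s$ disjoint cells, so $sw\le n^2$. Hence $\kappa w/(B-\kappa)\le4sw/B\le(200/\eta)\log n$. Together with \eqref{eq:cond}, this gives
\begin{equation}\label{eq:upper}
\dim\mathcal W\le\big(2(n^2+1)n^{-2/\eta}\big)^tM^t\binom B{\le\kappa}<M^t\binom B{\le\kappa}.
\end{equation}

\emph{Lower bound.} By (G1), we may bound $\dim\mathcal W$ from below at any special choice of profiles. Let $E_1,\dots,E_t$ be the cells of $D$ and $Z$ its pad. Set the profiles in $K$ to zero outside $U_0\times T_0$, leaving them unchanged inside. As candidates for the $l$th index of $\beta$, use the matrices given by (F1) for $E_l$. For a selection $y_1,\dots,y_t$ and $v\in V_K$,
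\[
\phi_D\Big(v+\sum_ly_l\Big)=\phi_Z\Big(v+\sum_ly_l\Big)\otimes\phi_{E_1}(y_1)\otimes\dots\otimes\phi_{E_t}(y_t).
\]
Translating the argument of $\phi_Z$ acts by an invertible linear map. By Lemma~\ref{lem:restrict}, the first factor therefore spans a space of dimension $\binom B{\le\kappa}$ as $v$ varies. The products of the remaining factors are linearly independent over the $M^t$ selections. Thus $\dim\mathcal W\ge M^t\binom B{\le\kappa}$, contradicting \eqref{eq:upper}.

Since \eqref{eq:dep} fails, some $\psi$ multilinear on $D$ vanishes on all the required $V_{K\cup\gamma}$ and has $\psi(v+v')\ne0$ for some $v\in V_K$ and $v'\in V_\beta$. The translate $x\mapsto\psi(v+x)$ is multilinear, vanishes on the same spaces, and is nonzero at $v'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:isolate}]
We maintain a multilinear polynomial $\Psi$ and a set $K$, starting from $\Psi=1$ and $K=\emptyset$. A face $\tau$ \emph{survives} if $\Psi$ is not identically zero on $V_\tau$. Let $t$ be the largest value of $|\tau\setminus K|$ over surviving faces. Initially $t=s$.

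While $t\ge1$, choose a surviving $\tau$ that attains this value, and put $\beta=\tau\setminus K$. Apply Lemma~\ref{lem:round} on $t$ unused cells and an unused pad, and multiply $\Psi$ by the resulting polynomial. The product is multilinear because its factors use disjoint coordinates. The face $\tau$ still survives, since $V_\beta\subseteq V_\tau$. Now add $\beta$ to $K$. Every surviving face has fewer than $\eta t$ elements outside the new $K$.

The successive values of $t$ thus sum to at most $s/(1-\eta)\le2s$, and there are at most $\lfloor\log_2s\rfloor+1$ rounds. So $|K|\le2s$ throughout, the cells suffice, and a pad is left over.

At the end, all surviving faces lie in $K$. Choose one of them, $\tau$, and write the points of $V_K$ as $\sum_{j\in K}\pi_jh_j$. By Lemma~\ref{lem:restrict}, the function $\prod_{j\in\tau}\pi_j$ has a multilinear representative on the remaining pad. After multiplying $\Psi$ by it, only $\tau$ survives.

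Let $D$ be the union of the frame. We have shown that
\[
\spn\phi_D(V_\tau)\not\subseteq\sum_{\tau'\ne\tau}\spn\phi_D(V_{\tau'}),
\]
where $\tau'$ ranges over faces. By (G1), this remains true after permuting the profiles, so it holds for every face $\sigma$ in place of $\tau$. Take a multilinear polynomial that witnesses it, and a homogeneous component of that polynomial that is nonzero on $V_\sigma$. This component is nonzero on $L_\sigma$ and vanishes on the span of every other face.
\end{proof}

\section{Identifiability: Proofs of Lemma~\ref{lem:rigid}, Proposition~\ref{prop:ident} and Lemma~\ref{lem:few}}\label{app:ident}

Primes denote objects built from $H'$. If $\mu(H,f)=\mu(H',f')$, then every multilinear polynomial has the same mean under the two models.

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
By (G1), $\dim I_{D\cup Q}(H')\ge\dim I_{D\cup Q}(H)$. The two spaces are therefore equal; call them $I$.

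Let bars denote restriction to $Q$. Any $2s$ or fewer of the $\bar h_j$ are linearly independent. Hence each $\bar L_\sigma$ has barycentric coordinates, and $\bar L_\sigma\cap\bar L_{\tilde\sigma}=\bar L_{\sigma\cap\tilde\sigma}$ for faces $\sigma,\tilde\sigma$. Let $\theta_\sigma$ be the product of the barycentric coordinates on $\bar L_\sigma$. Say that a face $\tau$ \emph{matches} $\sigma$ if $\bar L'_\tau\subseteq\bar L_\sigma$ and $\theta_\sigma$ is not identically zero on $\bar L'_\tau$. Each $\tau$ matches at most one $\sigma$.

Fix $\sigma$ and a nonzero affine function $\lambda$ on $\bar L_\sigma$. By Lemma~\ref{lem:restrict}, some $p$ multilinear on $Q$ agrees with $\lambda\theta_\sigma$ there. The product $\psi_\sigma p$ is nonzero on $L_\sigma$, so it is not in $I$. It is therefore nonzero on some $L'_\tau$. If $\xi$ is an affine function on $\R^Q$ that vanishes on $\bar L_\sigma$, then $\psi_\sigma\xi\in I$. Since $\psi_\sigma$ is nonzero on $L'_\tau$, the function $\xi$ vanishes there. We conclude that $\tau$ matches $\sigma$, and that $\lambda$ is not identically zero on $\bar L'_\tau$.

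Thus every $\sigma$ has a match. Both models have $\binom ks$ faces, so matching is a bijection. In particular, the face $\tau$ above does not depend on $\lambda$, and hence $\bar L'_\tau=\bar L_\sigma$.

Each $\bar h'_i$ now lies in at least $\binom{k-1}{s-1}$ of the spaces $\bar L_\sigma$. A point with exactly $q$ nonzero barycentric coordinates lies in $\binom{k-q}{s-q}$ of them. This number is strictly decreasing in $q$, because $k>s$. So each $\bar h'_i$ is one of the $\bar h_j$. All the $\bar h_j$ occur, since each $\bar L_\sigma$ is the affine hull of $s$ of the $\bar h'_i$ and contains no $\bar h_j$ with $j\notin\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
We first show, in each case, that $\mu(H,f)=\mu(H',f')$ implies
\begin{equation}\label{eq:incl}
I_{D\cup Q}(H')\subseteq I_{D\cup Q}(H).
\end{equation}

\emph{Case (a).} Let $g\in I_{D\cup Q}(H')$. Fix a face $\sigma$, and take its isolating polynomial $\psi_\sigma$ on $D'$. The product $g\psi_\sigma$ has degree at most $n^2/3$. At least $2n^2/3$ coordinates lie outside $D\cup D'\cup Q$, and $s\le n^2/3$. By Lemma~\ref{lem:restrict}, some $q$ multilinear on those coordinates agrees with $g\psi_\sigma$ on $V_\sigma$.

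The polynomial $g\psi_\sigma q$ is multilinear and has mean zero under $(H',f')$. It therefore has mean zero under $(H,f)$. It equals $(g\psi_\sigma)^2$ on $L_\sigma$ and vanishes on every other $L_\tau$. Since $f$ is spread, $g\psi_\sigma$ vanishes on an open subset of $L_\sigma$, and so $g$ vanishes on $L_\sigma$. This proves \eqref{eq:incl}.

\emph{Case (b).} Suppose that \eqref{eq:incl} fails for $H'$. Choose $g\in I_{D\cup Q}(H')$ that is nonzero on some $L_\sigma$. Any $s$ coordinates are independent on $V_\sigma$, so there is a set $J$ of $s-1$ coordinates outside $D\cup Q$ that form affine coordinates on $L_\sigma$. The $2^{s-1}$ multilinear polynomials $gx^S$, $S\subseteq J$, are linearly independent on $L_\sigma$. They define independent linear functionals on $W(H)$, and they annihilate $W(H')$. Hence
\[
\dim\big(W(H)\cap W(H')\big)\le\dim W(H)-2^{s-1}.
\]
The profile matrices $H'$ for which \eqref{eq:incl} fails form a semialgebraic family with $2nk$ parameters. By Appendix~\ref{app:standard}, the union of these intersections has dimension at most
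\[
\dim W(H)-2^{s-1}+2nk<\dim W(H)-1 .
\]
For almost every spread $f$, the vector $\mu(H,f)$ avoids this union. Since $\mu(H',f')\in W(H')$, this proves \eqref{eq:incl} for such $f$.

\emph{Conclusion.} By Lemma~\ref{lem:rigid}, the matrices $H$ and $H'$ agree on $Q$ up to column order. Permuting users and tags preserves genericity, so the argument applies to every permuted copy of the sets involved. In case (b), we discard finitely many null sets. Fix $e_0\in E$. For each $e\in E$, some copy of $Q$ contains both $e_0$ and $e$. The values $h_j(e_0)$ are distinct, so all these copies give the same column order.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
In both cases $k\le(n-1)^2$. For $J\subseteq E$ of size $k$, consider the matrix
\[
A_J=\Big(\Ebb_f\big[\pi(j)\,(H\pi)^S\big]\Big)_{j\in[k];\ S\subseteq E\setminus J,\ |S|\le2}.
\]
Suppose that every $A_J$ has rank $k$, and that $(H',f')$ has the same moments for $|S|\le3$. The affine hull $\aff H'$ of the columns of $H'$ has dimension at most $k-1$. It is therefore cut out by affine equations $\lambda=0$, each involving only coordinates in some set $J$ of size $k$. For $S\subseteq E\setminus J$ with $|S|\le2$, the multilinear polynomial $\lambda x^S$ has mean zero. Under $(H,f)$, this reads $\sum_j\lambda(h_j)A_J(j,S)=0$. Hence $\lambda(h_j)=0$ for all $j$.

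It follows that $\aff H\subseteq\aff H'$, with equality by dimension. By the trisecant lemma (Appendix~\ref{app:standard}) and the linear independence of the $h_j$, the only matrices of rank at most one in $\aff H$ are $h_1,\dots,h_k$. The $h'_i$ are among them and have the same affine hull, so $H'=H$ up to order.

It remains to check the ranks. If $k\le n^2/2$, the columns with $|S|=1$ form the matrix $\Ebb_f[\pi\pi^\top]H_{E\setminus J}^\top$. The first factor is nonsingular for spread $f$, and the second has rank $k$ by (G2).

Now let $k\le(n-1)^2$. The vector $\pi$ is a linear function of $(H\pi)_J$, so $A_J$ is a linear function of $\mu(H,f)$. For the uniform law on the vertices, $A_J=(h_j^S/k)$. We have $|E\setminus J|\ge2n-1$, and at most two pairs $S$ give the same monomial in the factors. The pairs thus give at least $\frac12\binom{2n-1}2\ge(n-1)^2$ distinct monomials, and $A_J$ has rank $k$ by (G2). Some $k\times k$ minor of $A_J$ is therefore a nonzero polynomial on $\{\mu\in W(H):\mu_\emptyset=1\}$, and its zero set is null.
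\end{proof}

\section{Non-identifiability: Proofs of Lemmas~\ref{lem:reweight} and~\ref{lem:saturate}}\label{app:loss}

\begin{proof}[Proof of Lemma~\ref{lem:reweight}]
If $s,k\ge2$, let $f_0$ be $f$ with its atoms at the vertices removed. Otherwise let $f_0=f$. In both cases the support of $f_0$ contains an open subset of the simplex of each face. The vectors $\phi(H\pi)$ on this support therefore span $W(H)$. So the matrix
\[
\Sigma(H')=\int\phi(H'\pi)\phi(H'\pi)^\top df_0(\pi)
\]
is positive definite on $W(H)$ at $H'=H$, and hence also nearby. It maps $W(H)$ into itself, since $W(H')\subseteq W(H)$. Solve $\Sigma(H')v=\mu'-\mu(H',f)$ for $v\in W(H)$, and set
\[
df'(\pi)=df(\pi)+\langle v,\phi(H'\pi)\rangle\,df_0(\pi).
\]
Then $\mu(H',f')=\mu'$, and the coordinate $S=\emptyset$ shows that $f'$ has mass one. As $(H',\mu')$ tends to $(H,\mu(H,f))$, we have $v\to0$. So $f'$ is eventually a probability law with the same support as $f$. If $s,k\ge2$, its masses at the vertices are those of $f$.
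\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saturate}]
\emph{Case (a).} Let $g\in I_E(H)$. It suffices to show that $g$ vanishes on all matrices of rank at most $s$, since these include every $H'\pi$ with $\pi\in\Delta_s$.

Let $g_i$ be the component of $g$ of degree $i\le n^2\le s\ell$. For matrices $y=(y_1,\dots,y_s)$, expand
\[
g_i\Big(\sum_l\pi_ly_l\Big)=\sum_{|d|=i}\pi^d\,p_d(y),
\]
where $p_d$ is homogeneous of degree $d_l$ in $y_l$. Suppose that each $y_l$ is a column of $H$, with repetitions allowed. Then the form
\[
\sum_i\Big(\sum_l\pi_l\Big)^{s\ell-i}g_i\Big(\sum_l\pi_ly_l\Big)
\]
vanishes when $\sum_l\pi_l=1$, and hence for all $\pi$. Its coefficient of $(\pi_1\cdots\pi_s)^\ell$ is
\[
\sum_{d\in\{0,\dots,\ell\}^s}c_d\,p_d(y),\qquad c_d>0 ,
\]
which has degree at most $\ell$ in each $y_l$.

On rank-one matrices, a polynomial of degree at most $\ell$ involves at most $\binom{\ell+n}n^2\le k$ monomials in the factors. By (G2), if it vanishes at all the profiles, it vanishes on all rank-one matrices. Applying this to one argument at a time, the coefficient above vanishes for all rank-one $y_1,\dots,y_s$. Scaling the $y_l$ separates its terms. Thus $p_d$ vanishes on rank-one tuples whenever $\max_ld_l\le\ell$.

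Now fix $i$. Let $\mathcal G$ be the span of the polynomials $X\mapsto g_i(XY^\top)$ on $\R^{n\times s}$, over all $Y\in\R^{n\times s}$. It is stable under right multiplication of $X$ by $GL_s$. The component of weight $d$ of such a polynomial is $p_d(X_1Y_1^\top,\dots,X_sY_s^\top)$. If $\mathcal G\ne0$, then by Appendix~\ref{app:standard} it has a weight with $\max_ld_l\le\lceil i/s\rceil\le\ell$. We have just shown that all such components vanish. Hence $\mathcal G=0$, so $g_i$ vanishes on matrices of rank at most $s$.

\emph{Case (b).} Cut each row of $E$ into $\lfloor s/n\rfloor$ segments of length at most $w$. This gives $s'\le s$ segments. Specialize the profiles to include, for each segment, $s'$ times every $0/1$ matrix supported on it. These matrices have rank at most one, and there are at most $s2^w\le k$ of them. Every point of $\{0,1\}^E$ is an average of $s'$ of these profiles. The images of $\{0,1\}^E$ under $\phi$ form a basis, so $W$ is the whole space at this specialization. By (G1), so is $W(H)$.
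\end{proof}

\section{Proof of Theorems~\ref{thm:all}, \ref{thm:sharp} and~\ref{thm:free}}\label{app:thms}

\subsection{Two Families of Frames}

For fixed $\eta$, large $n$ and $s\le n^2$, the pads of one frame have total size at most $\eta n^2/10$.

\paragraph{Crosses: }
To obtain $m$ cells, choose disjoint sets $U_1,\dots,U_m$ of $b$ users each, and disjoint sets $T_1,\dots,T_m$ of $b$ tags each. Let $U_0,T_0$ be the remaining users and tags, and put
\[
E_l=(U_l\times T_0)\cup(U_0\times T_l).
\]
Rank-one matrices supported on $(U_0\cup U_l)\times(T_0\cup T_l)$ vanish on the other cells. A set $S\subseteq E_l$ can give each node of $U_0\cup T_0$ any degree in $\{0,\dots,b\}$, independently of the other nodes. Different degree sequences give different monomials in the factors. So (F1) holds with $M=(b+1)^{2(n-mb)}$. We place the pads in $U_0\times T_0$.

\paragraph{Segments: }
Take the cells to be disjoint segments of length $w$, each within one row. The $0/1$ matrices supported on a cell give (F1) with $M=2^w$. We place the pads in rows that contain no cell.

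\subsection{Positive Statements of Theorems~\ref{thm:all} and~\ref{thm:sharp}}

Whenever we use a frame, we have $4s\le B=o(n^2)$. The case $k\le s$ is then covered by Lemma~\ref{lem:few}, so we may assume $k>s$.

\paragraph{Small overlap: }
Let $b\ge1$ satisfy $sb\le n/64$, and take $\eta=1/2$. Build $4s$ crosses, of total size at most $8sbn\le n^2/8$, and divide them between two frames. The pads of both frames and a set $Q$ fit disjointly in $U_0\times T_0$. The total size is at most $n^2/8+n^2/10+4s\le n^2/3$. By Propositions~\ref{prop:isolate} and~\ref{prop:ident}(a), $H$ is identifiable under every spread $f$ when
\begin{equation}\label{eq:cross}
\log k\le2(n-4sb)\log(b+1)-808\log n .
\end{equation}
For $s\le n/64$, take $b=\lfloor n/(64s)\rfloor$. Then $1+n/s\le(b+1)^8$, so the right side of \eqref{eq:cross} is at least $c\Lambda$. For $s=o(n)$, take $b=\lfloor(n/s)/\log(n/s)\rfloor$. The right side is then $(2-o(1))n\log(n/s)$.

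\paragraph{Large overlap: }
Let $s>n/64$, and put $w=\lfloor n^2/(256s)\rfloor\le n/4$. Note that $\Lambda=O(w+\log n)$. If $w<1616\log_2n$, then $\Lambda=O(\log n)$, and Lemma~\ref{lem:few} proves Theorem~\ref{thm:all}(a) for small enough $c$.

Otherwise take $\eta=1/2$, for which $B\ge4s$. Place $4s$ segments of length $w$ in half of the rows. They have total size at most $n^2/64$. Divide them between two frames, and put the pads and $Q$ in the other rows. Propositions~\ref{prop:isolate} and~\ref{prop:ident}(a) apply for $k\le2^{w/2}\le2^wn^{-808}$. Since $\Lambda=O(w)$ here, this completes Theorem~\ref{thm:all}(a).

\paragraph{Leading constant for large overlap: }
Let $s/n\to\infty$ and $s=o(n^2/\log n)$. Fix $0<\eta<\min(\epsilon,1)/4$, and put $w=\lfloor(1-3\eta)n^2/s\rfloor$. Then $w=o(n)$, $\log n=o(w)$ and $B\ge4s$. For large $n$, the $\lceil s/(1-\eta)\rceil$ segments of one frame fit in $(1-2\eta)n$ rows. The other rows hold the pads, the set $Q$ and $s$ further coordinates.

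If $\log_2k\le(1-\epsilon)n^2/s$, then \eqref{eq:cond} holds for large $n$. Also $2nk+1<2^{s-1}$, because $n^2/s=o(s)$. Propositions~\ref{prop:isolate} and~\ref{prop:ident}(b) give the claim.

\subsection{Negative Statements of Theorems~\ref{thm:all} and~\ref{thm:sharp}}

We combine Lemmas~\ref{lem:reweight} and~\ref{lem:saturate}, with $\mu'=\mu(H,f)$. For $s\le n$, the bound in Lemma~\ref{lem:saturate}(a) satisfies
\[
\log\binom{\ell+n}{n}^2\le2n\log\big(e(2+n/s)\big).
\]
This is $O(\Lambda)$, and it is $(2+o(1))n\log(n/s)$ when $s=o(n)$.

For $n\le s\le n^2$, the bound in Lemma~\ref{lem:saturate}(b) has $w\le2n^2/s+1$, so $\log(s2^w)=O(\Lambda)$. In the second regime of Theorem~\ref{thm:sharp}, we have $\log(s2^w)=(1+o(1))(n^2/s)\log2$. \qed

\subsection{Unrestricted Overlap}

The positive statement of Theorem~\ref{thm:free} is Lemma~\ref{lem:few}. Now let $s\ge k\ge(n-1)^2+2$. Then $W(H)=\spn\phi(\aff H)$, and $\aff H$ has dimension at least $(n-1)^2+1$ by (G2).

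The rank-one matrices form a manifold of codimension $(n-1)^2$. Its tangent space $\mathcal T$ at $h_1$ contains $h_1$, so
\[
\mathcal T+\spn\{h_j-h_1:j\ge2\}=\mathcal T+\spn\{h_j:j\ge2\}=\R^E .
\]
The last equality follows from (G1), because rank-one matrices span $\R^E$ and $k-1\ge(n-1)^2$. Thus $\aff H$ meets the manifold transversally at $h_1$, in dimension at least one.

Move $h_1$ slightly within this intersection, and keep the other profiles. The factors can be kept in $(0,1)$. The resulting $H'$ is not a reordering of $H$, and $W(H')\subseteq W(H)$. Lemma~\ref{lem:reweight} completes the proof. \qed

\section{Standard Results}\label{app:standard}

\paragraph{Trisecant lemma \cite[Proposition 2.6]{CC}: }
Let $X$ be an irreducible complex projective variety of codimension $c$, not contained in a hyperplane. The span of $k\le c$ general points of $X$ meets $X$ only in those points. We apply this to the rank-one $n\times n$ matrices, for which $c=(n-1)^2$. The exceptional real parameters form a null set, which we include in the one of Section~\ref{sec:assume}.

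\paragraph{Weight strings \cite[Section 21.3]{Hum}: }
If $d$ is a weight of a finite-dimensional polynomial representation of $GL_s$ and $d_l\ge d_{l'}+2$, then moving one unit from $d_l$ to $d_{l'}$ gives another weight. Repeating this, a nonzero representation of degree $i$ has a weight with all entries at most $\lceil i/s\rceil$.

\paragraph{Semialgebraic dimension \cite[Sections 2.8 and 9.3]{BCR}: }
The union of a semialgebraic family of sets of dimension at most $d$, indexed by $m$ real parameters, is semialgebraic of dimension at most $d+m$.

\begin{thebibliography}{99}\small
\bibitem{AZ} J. Agterberg and A. R. Zhang. Estimating higher-order mixed memberships via the $\ell_{2,\infty}$ tensor perturbation bound. arXiv:2212.08642.
\bibitem{AEB} M. Aharon, M. Elad and A. M. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. \emph{Linear Algebra Appl.} 416, 2006.
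\bibitem{AMR} E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 2009.
\bibitem{AHJK} A. Anandkumar, D. Hsu, M. Janzamin and S. Kakade. When are overcomplete topic models identifiable? \emph{J. Mach. Learn. Res.} 16, 2015.
\bibitem{AS} A. Anandkumar and H. Sedghi. Learning mixed membership community models in social tagging networks through tensor methods. arXiv:1503.04567.
\bibitem{BC} A. T. Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.
\bibitem{BCO} C. Bocci, L. Chiantini and G. Ottaviani. Refined methods for the identifiability of tensors. \emph{Ann. Mat. Pura Appl.} 193, 2014.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{CG} L. Chen and Y. Gu. A spectral method for identifiable grade of membership analysis with binary responses. arXiv:2305.03149.
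\bibitem{CC} L. Chiantini and C. Ciliberto. Weakly defective varieties. \emph{Trans. Amer. Math. Soc.} 354, 2002.
\bibitem{GEXD} Y. Gu, E. A. Erosheva, G. Xu and D. B. Dunson. Dimension-grouped mixed membership models for multivariate categorical data. arXiv:2109.11705.
\bibitem{HS} C. J. Hillar and F. T. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{Hum} J. E. Humphreys. \emph{Introduction to Lie Algebras and Representation Theory}. Springer, 1972.
\bibitem{Kalai} G. Kalai. Hyperconnectivity of graphs. \emph{Graphs Combin.} 1, 1985.
\bibitem{KAMT} M. Kovtun, I. Akushevich, K. G. Manton and H. D. Tolley. Linear latent structure analysis: mixture distribution models with linear constraints. \emph{Stat. Methodol.} 4, 2007.
\bibitem{LMR} A. Laface, A. Massarenti and R. Rischter. On secant defectiveness and identifiability of Segre--Veronese varieties. arXiv:2006.02395.
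\bibitem{MM} A. Massarenti and M. Mella. Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524.
\bibitem{PSS} A. Postnikov, B. Shapiro and M. Shapiro. Algebras of curvature forms on homogeneous manifolds. \emph{Amer. Math. Soc. Transl. Ser. 2}, 194, 1999.
\end{thebibliography}

\end{document}
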